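# Stability of particle filters along arbitrary observation records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whiteley (2013) proved, under a multiplicative drift condition, that the asymptotic variance of a particle filter is bounded in time and that the relative variance of its likelihood estimate grows at most linearly. His conditions must hold with the same constants at all times, which typically confines the observations to a compact set. We remove this restriction. Both variances are bounded, along every observation record, by sums of local terms, so that bounded observations are replaced by a bounded average. In a linear Gaussian model the likelihood bound is optimal for all records, up to constants. The proofs control the underlying Feynman–Kac formulas by a Hardy–Littlewood maximal function.

## 1. Introduction

A particle filter with $N$ particles returns approximate filtering distributions and an unbiased estimate $Z_n^N$ of the likelihood $Z_n$ of $n$ observations. Whiteley (2013), cited below as [W], gave conditions suited to noncompact state spaces under which the asymptotic variance of the filter is bounded in $n$ and the relative variance of $Z_n^N$ is $O(n/N)$. He identified the constraint on the observations as the main limitation of these results. In his examples with real-valued observations the whole record must stay in a compact set, and data drawn from those models almost surely leave it.

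We prove versions of both bounds that hold for every record. Each time step receives a cost $a_p$, which measures how badly the conditions of [W] fail at that step. The main result, Theorem 2, implies that

$$
\log \mathbb E\big[(Z_n^N/Z_n)^2\big]\le \frac1N\sum_{p=0}^n \widetilde\Psi(a_p)\qquad\text{for all } n,N\ge1,
$$

for a function $\widetilde\Psi$ that does not depend on the record. It also gives a corresponding bound for the asymptotic variance. Extreme observations thus contribute additively, however they cluster, and no probabilistic assumption is made about them. Constant costs give back the bounds of [W]. The likelihood bound also allows unbounded or vanishing potentials and stratified or residual resampling.

Section 2 describes the setting and earlier work. Section 3 gives consequences for specific models and can be read on its own. Section 4 states the general results, and Section 5 contains the proofs.

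## 2. Setting

### 2.1. Hidden Markov models

The signal $(X_p)$ is a Markov chain on a Polish space $\mathsf X$ with initial law $\mu$ and kernel $f$. Given the signal, the observations are independent and $Y_p$ has density $g(X_p,\cdot)$. For a record $y_{0:n-1}$, let $\eta_p$ be the law of $X_p$ given $Y_{0:p-1}=y_{0:p-1}$, and let $Z_p$ be the density of $Y_{0:p-1}$ at $y_{0:p-1}$. For $p<q$ put

$$
h_{p,q}(x)=\frac{\text{density of }y_{p:q-1}\text{ given }X_p=x}{Z_q/Z_p}.
$$

Except in Section 3.3 the record is deterministic and need not be related to the model.

### 2.2. The particle filter

Draw $N$ independent points from $\mu$, with empirical measure $\eta_0^N$. Given the past, $\eta_p^N$ is the empirical measure of $N$ independent points with law proportional to $\int\eta_{p-1}^N(dx)\,g(x,y_{p-1})f(x,\cdot)$. Set

$$
Z_n^N=\prod_{p<n}\eta_p^N\big(g(\cdot,y_p)\big),\qquad W_n=Z_n^N/Z_n .
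$$

The symbols $\mathbb E$ and $\operatorname{Var}$ refer to the algorithm, with the record fixed. Since $\mathbb EW_n=1$, the relative variance of $Z_n^N$ is $\mathbb EW_n^2-1$. We write $\sigma_n^2(\varphi)$ for the asymptotic variance of $\sqrt N(\eta_n^N-\eta_n)(\varphi)$ as $N\to\infty$; it is given by (9) below.

### 2.3. Earlier stability results

Under strong mixing, time-uniform error bounds go back to Del Moral and Guionnet (2001), and the linear variance bound to Cérou, Del Moral and Guyader (2011). The latter paper contains the variance expansion used here. Whiteley and Lee (2014) and Bérard, Del Moral and Doucet (2014) study $W_n$ further under strong mixing.

Time-uniform Lyapunov conditions are used in [W] and by Del Moral, Horton and Jasra (2023). Del Moral, Gerber and Jasra (2026) obtain time-uniform $L^m$ errors for time-homogeneous models. Del Moral and Gerber (2026) bound filter errors for unstable signals along records satisfying a uniform compatibility condition, such as bounded increments.

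Two papers on random, unbounded observations are closest to this one.

- Douc, Moulines and Olsson (2014) prove that $\sigma_n^2(\varphi)$ is tight for stationary, possibly misspecified data. Their conditions are not contained in ours, and their conclusions concern the limit $N\to\infty$.
- Lindsten, Douc and Moulines (2015) control the particle Gibbs sampler for data from the model, or from one close to it. Their bound also controls $\mathbb EW_n^2$, but without strong mixing it requires $N\sim n^{1/\gamma}$ with $\gamma<1$.

I know of no earlier linear-in-time bound on the relative variance under drift conditions that permits unbounded costs $a_p$.

Several ingredients are borrowed. The splitting of a two-copy kernel is due to Kleptsyna and Veretennikov (2008). Douc, Fort, Moulines and Priouret (2009) used it, with a count of excursions, to obtain pathwise forgetting of exact filters, and [W] adapted their argument. Sets that move with the observations appear in Douc, Gassiat, Landelle and Moulines (2010). Comparison with a reference measure is in the spirit of Champagnat and Villemonais (2023). The fractional moments in Proposition 3 follow Lindsten, Douc and Moulines (2015). The main new step is to choose the level set separately at each time, by means of a maximal function.

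## 3. Summary and applications

In this section $c$ denotes a finite constant that depends only on the model and may change between appearances. The variables $\varepsilon_p$ are independent standard Gaussian vectors.

### 3.1. Ergodic signals

Let $\mathsf X=\mathbb R^k$, let $\mu$ be a nondegenerate Gaussian law, and suppose that

$$
X_{p+1}=F(X_p)+s(X_p)\varepsilon_{p+1},\qquad |F(x)|\le\rho|x|+c,\quad \rho<1, \tag{1}
$$

where the eigenvalues of $ss^T$ lie in a compact subset of $(0,\infty)$. Suppose there are functions $g_0>0$, $U\ge1$ and $\bar x$ of $y$, with $|\bar x|^2\le U$, such that

$$
\begin{aligned}
g(x,y)&\le g_0(y)\,e^{c(U(y)+|x|)}&&\text{for all }x,\\
g(x,y)&\ge g_0(y)\,e^{-cU(y)}&&\text{for }|x-\bar x(y)|\le1 .
\end{aligned}\tag{2}
$$

**Proposition 1.** *Assume (1) and (2). For every record, all $n,N\ge1$, all $\alpha\in(0,1]$ and $|\varphi|\le1$,*

$$
\log\mathbb EW_n^2\le\frac{c}{\alpha N^\alpha}\sum_{p<n}e^{\alpha cU(y_p)},\qquad
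\sum_{p\le n}\sigma_p^2(\varphi)\le\sum_{p<n}e^{cU(y_p)} .
$$

Take $\alpha=1$ and $T_n=c\sum_{p<n}e^{cU(y_p)}$. Then

$$
N\ge T_n\quad\Longrightarrow\quad \operatorname{Var}W_n\le 2T_n/N .
$$

This is the bound of [W], with a sum over the record in place of a constant multiple of $n$.

Condition (2) is verified by inspection in the following cases. The centre $\bar x$ is zero except in the last row, where it is $\log(1+y^2)$.

| Observation model | $g_0$ | $U(y)$ |
|---|---|---|
| $Y=H(X)+\zeta$, with $H$ of linear growth and $\zeta$ having a Lipschitz log-density (Laplace, logistic, Student) | density of $\zeta$ | $1$ |
| $Y=H(X)+\zeta$, with $H$ bounded and $\zeta$ Gaussian | density of $\zeta$ | $1+\lvert y\rvert$ |
| $Y=H(X)+\zeta$, with $H$ locally bounded and $\zeta$ Gaussian | $1$ | $1+\lvert y\rvert^2$ |
| Stochastic volatility: $Y=\beta e^{X/2}\zeta$, with $\zeta$ standard Gaussian | $1$ | $1+\log^2(1+y^2)$ |

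In the first row the linear bound is uniform over all records. The second row is the observation model of [W, Section 3.1.2], where a compact observation set was needed. Here $T_n=O(n)$ almost surely for any stationary data with exponential moments of all orders, whether or not the model is correct. In general, if $U(Y_p)$ has a bounded exponential moment of some order, a small $\alpha$ shows that polynomially many particles suffice.

### 3.2. Signals that need not be ergodic

Let $\mu=\mathcal N(0,I)$ and

$$
X_{p+1}=F(X_p)+\varepsilon_{p+1},\qquad Y_p=X_p+\varsigma\zeta_p, \tag{3}
$$

where $F$ is Lipschitz, $\varsigma>0$ and the $\zeta_p$ are standard Gaussian. Random walks and explosive signals are included. Put $\Delta_0=y_0$ and $\Delta_p=y_p-F(y_{p-1})$.

**Proposition 2.** *For model (3), the bounds of Proposition 1 hold with $1+|\Delta_p|^2$ in place of $U(y_p)$. If the model is scalar, $\varsigma=1$ and $F(x)=\rho x$ with $\rho\in\mathbb R$, then for every record and all $N\ge n$,*

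$$
\operatorname{Var}W_n\ \ge\ \frac1N\Big(\frac1{3e}\sum_{p<n}e^{\Delta_p^2/c}-n\Big).
$$

So the additive form of the bound and its exponential weight are both correct. In the linear model, some polynomial number of particles keeps the relative variance bounded if and only if $\max_{p<n}\Delta_p^2=O(\log n)$.

### 3.3. Observations generated by the model

The constant in the exponent of Proposition 1 is not optimal. For data drawn from the last two models in the table, that proposition may therefore give only a polynomial number of particles. A separate argument recovers the linear rate. We write $\mathsf E$ and $\mathsf P$ for expectation and probability under the model.

**Proposition 3.** *Assume (1), and suppose that $0<g(x,y)\le e^{c(1+|x|)}r(y)$ for some probability density $r$. Let the data come from the model, and suppose that*

$$
\sup_{0\le p<n<\infty}\mathsf E\,\eta_p(h_{p,n}^2)<\infty. \tag{4}
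$$

*Then there is a tight sequence of random variables $\Pi_n=\Pi_n(Y_{0:n-1})$ such that*

$$
\operatorname{Var}W_n\le\Pi_n\,n/N\qquad\text{for all }N\ge n .
$$

*In particular, this conclusion holds for a stable scalar Gaussian autoregression observed in additive Gaussian noise or through the stochastic volatility model.*

## 4. Local stability of Feynman–Kac formulas and particle approximations

### 4.1. Definitions and assumptions

Fix a horizon $n$, an initial law $\mu$, Markov kernels $M_p$ and finite potentials $G_p\ge0$. Define

$$
Q_p(x,dz)=G_{p-1}(x)M_p(x,dz),\qquad Q_{p,q}=Q_{p+1}\cdots Q_q,
$$

with $Q_{p,p}$ the identity, and

$$
\gamma_p=\mu Q_{0,p},\qquad \eta_p=\frac{\gamma_p}{\gamma_p(1)},\qquad
\bar Q_{p,q}=\frac{Q_{p,q}}{\eta_pQ_{p,q}(1)},\qquad h_{p,q}=\bar Q_{p,q}1 .
$$

Let $\mathbb Q_n$ be the probability on paths proportional to $\mu(dx_0)\prod_{p=1}^nQ_p(x_{p-1},dx_p)$. Its marginal at time $p$ is $h_{p,n}\eta_p$. The filter corresponds to $M_p=f$ and $G_p=g(\cdot,y_p)$. Multiplying any $G_p$ by a positive constant changes none of the normalized quantities.

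The assumptions involve a number $\delta\in(0,1)$, costs $a_0,\dots,a_n\ge1$, measurable functions $V_p:\mathsf X\to[0,\infty)$ and a nondecreasing function $\Lambda:[1,\infty)\to[1,\infty)$. Write $v_p=e^{V_p}$ and $C_p(d)=\{V_p\le d\}$. For each $p$, let $\nu_p$ be a probability measure carried by $C_p(1)$. The following are required for $1\le p\le n$.

**(A1)** $\mu(v_0)\le e^{a_0}$ and $Q_pv_p\le e^{a_p}v_{p-1}^{1-\delta}$.

**(A2)** $\mu\ge e^{-a_0}\nu_0$ and $\nu_{p-1}Q_p\ge e^{-a_p}\nu_p$.

**(A3)** For $d\ge1$, $x,x'\in C_{p-1}(d)$ and measurable $A,A'\subset C_p(d)$,
$$
Q_p(x,A)\,Q_p(x',A')\le e^{a_p}\Lambda(d)\,Q_p(x,A')\,Q_p(x',A).
$$

**(A4)** $G_{p-1}\le e^{a_p}v_{p-1}^{\delta^2/16}$.

By (A1) and (A2), $0<\gamma_p(1)<\infty$. Condition (A3) is a local version of Birkhoff's cross-ratio condition. It holds for $Q_p$ whenever it holds for $M_p$.

Let $\bar a_p$ be the average of $a_p,\dots,a_n$, and define the maximal function

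$$
a_p^*=\max_{0\le i\le p\le j\le n}\frac{a_i+\dots+a_j}{j-i+1}.
$$

Throughout,

$$
\Psi(t)=\{e^t\Lambda(ct)\}^c ,
$$

where $c\ge1$ depends only on $\delta$ and may increase from one result to the next.

#### 4.1.1. Relation to the assumptions of [W]

Conditions (H1)–(H4) of [W] imply (A1)–(A3) with constant costs, and (H5) then gives (A4). To see this, use the notation of [W], take $\delta<1$, and choose $r\ge\underline d$ with $\mu(C_r)>0$. Set $V_p=(V-r)^+$. Let $\nu_0$ be $\mu$ conditioned on $C_r$, and for $p\ge1$ let $\nu_p$ be the minorizing measure of level $r$ conditioned on $C_r$. Then (A1) follows from (H1) and (H2), and (A2) from (H3). Finally, (H3) and (H4) give (A3) with

$$
\Lambda(d)=\inf_{d'\ge d+r}(\varepsilon_{d'}^+/\varepsilon_{d'}^-)^2 .
$$

#### 4.1.2. The particle system

Generation $p$ has a deterministic number $N_p$ of particles, with empirical measure $\eta_p^N$. Given the past they are independent, and the average of their laws is

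$$
\Phi_0=\mu,\qquad \Phi_p=\frac{\eta_{p-1}^NQ_p}{\eta_{p-1}^N(G_{p-1})}\quad(p\ge1).
$$

This covers multinomial, stratified and residual resampling. Put $W_p=\prod_{q<p}\eta_q^N(G_q)/\eta_q(G_q)$. If a factor vanishes, the system stops and all later values of $W_p$ are zero. Successive conditioning gives $\mathbb EW_p=1$.

### 4.2. Local $v$-controls

Write $w_p=v_p^{1-\delta/2}$ and

$$
B_p=2\Lambda(12a_p^*/\delta)\exp\{(8+12/\delta)a_p^*\}.
$$

**Proposition 4.** *Assume (A1)–(A3). For $0\le p\le n$,*

$$
\eta_p(v_p)\,\nu_p\le B_p\,\eta_p . \tag{5}
$$

*For $p<q\le n$ and $1\le\varphi\le v_q$,*

$$
Q_{p,q}\varphi\le B_p\,w_p\,\nu_pQ_{p,q}(\varphi). \tag{6}
$$

Taking total masses in (5), and then combining (5) with (6), gives

$$
\eta_p(v_p)\le B_p,\qquad \bar Q_{p,q}\varphi\le B_p^2\,w_p\,\frac{\eta_q(\varphi)}{\eta_p(v_p)} . \tag{7}
$$

### 4.3. Multiplicative stability

For constant costs, the next result is Theorem 1 of [W].

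**Theorem 1.** *Assume (A1)–(A3). For $p<n$ and $|\varphi|\le v_n$,*

$$
\big|\bar Q_{p,n}\varphi-h_{p,n}\eta_n(\varphi)\big|\le\Psi(a_p^*)\Psi(a_n^*)\exp\Big\{-\frac{n-p}{\Psi(\bar a_p)}\Big\}\,v_p .
$$

### 4.4. Exponential moments

**Proposition 5.** *Assume (A1)–(A3). For every $S\subset\{0,\dots,n-1\}$,*

$$
\mathbb Q_n\Big(\prod_{p\in S}v_p(X_p)^{\delta/4}\Big)\le\prod_{p\in S}\Psi(a_p^*). \tag{8}
$$

### 4.5. Variance bounds

Define

$$
\sigma_n^2(\varphi)=\sum_{p=0}^n\eta_p\Big[\big(\bar Q_{p,n}\varphi-h_{p,n}\eta_n(\varphi)\big)^2\Big]. \tag{9}
$$

Suppose that resampling is multinomial, $N_p=N$, each $G_p$ is bounded and positive, and $\varphi$ is bounded. Then $\sqrt N(\eta_n^N-\eta_n)(\varphi)$ converges in law to $\mathcal N(0,\sigma_n^2(\varphi))$; see Del Moral (2004, Proposition 9.4.2) and [W, Theorem 3]. Our bound on (9) does not need these restrictions.

**Theorem 2.** *Assume (A1)–(A4).*

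*(a) For all population sizes $N_p\ge1$,*
$$
\mathbb EW_n^2\le\prod_{p<n}\Big(1+\frac{\Psi(a_p^*)}{N_p}\Big).
$$

*(b) If $|\varphi|\le v_n^{1/2}$, then*
$$
\sigma_n^2(\varphi)\le\Psi(a_n^*)\sum_{p=0}^n\Psi(a_p^*)\exp\Big\{-\frac{n-p}{\Psi(\bar a_p)}\Big\}.
$$

With constant costs, (a) and (b) give the linear and time-uniform bounds of [W, Propositions 4 and 3]. The maximal function can be removed from both.

**Corollary 1.** *Assume (A1)–(A4) and $N_p=N$. There is a finite function $\widetilde\Psi$, depending only on $\delta$ and $\Lambda$, such that for $|\varphi_p|\le v_p^{1/2}$,*

$$
\log\mathbb EW_n^2\le\frac1N\sum_{p=0}^n\widetilde\Psi(a_p),\qquad
\sum_{p=0}^n\sigma_p^2(\varphi_p)\le\sum_{p=0}^n\widetilde\Psi(a_p).
$$

*If $\Lambda(d)\le e^{Ld}$, one can take $\widetilde\Psi(t)=e^{ct}$ with $c=c(\delta,L)$. In that case, for every $\alpha\in(0,1]$,*

$$
\log\mathbb EW_n^2\le\frac{16}{\alpha N^\alpha}\sum_{p=0}^ne^{\alpha ca_p}.
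$$

## 5. Proofs and auxiliary results

### Proof for Section 4.2

Write $\Sigma(i,j)=a_i+\dots+a_j$, with an empty sum equal to zero. Fix a level $d\ge1$. Call step $k$ of a path *inner* if $x_{k-1}\in C_{k-1}(d)$ and $x_k\in C_k(d)$, and *outer* otherwise. Split $Q_k=K_k+R_k$ into its inner and outer parts.

On an outer step $V_{k-1}(x_{k-1})+V_k(x_k)>d$. Hence (A1) gives

$$
(K_k+e^{\delta d/2}R_k)w_k\le v_{k-1}^{\delta/2}\,Q_kv_k\le e^{a_k}w_{k-1}. \tag{10}
$$

In particular, $Q_kv_k\le e^{a_k}w_{k-1}$.

Next integrate (A3) in $x'$ against $\nu_{k-1}$. By (A1) and (A2),

$$
e^{-a_k}\le\nu_{k-1}Q_k(C_k(d))\le e^{2a_k},\qquad \nu_{k-1}Q_k\ge e^{-a_k}\nu_k .
$$

Taking first $A'=C_k(d)$ and then $A=C_k(d)$, we obtain for all $x$

$$
K_k(x,\cdot)\le\Lambda(d)e^{2a_k}\,K_k1(x)\,\nu_{k-1}Q_k, \tag{11}
$$

$$
K_k1(x)\,\nu_k\le\Lambda(d)e^{4a_k}\,Q_k(x,\cdot). \tag{12}
$$

**Proof of Proposition 4.** Put $b=a_p^*$ and choose $d=12b/\delta$. Then (10) gives $R_kw_k\le e^{a_k-6b}w_{k-1}$. Also, $\Sigma(i,j)\le b(j-i+1)$ whenever $i\le p\le j$.

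*Proof of (6).* Decompose according to the first inner step before $q$:

$$
Q_{p,q}\varphi=\sum_{k=p+1}^{q-1}R_{p+1}\cdots R_{k-1}K_kQ_{k,q}\varphi+R_{p+1}\cdots R_{q-1}Q_q\varphi .
$$

Give the last term the index $k=q$, and put $I=\nu_pQ_{p,q}(\varphi)$. By (A2) and $\varphi\ge1$,

$$
\nu_{k-1}Q_{k-1,q}(\varphi)\le e^{\Sigma(p+1,k-1)}I,\qquad 1\le e^{\Sigma(p+1,q)}I .
$$

For $k<q$, use (11), the first of these inequalities and $K_k1\le e^{a_k}w_{k-1}$. For $k=q$, use the second and $Q_q\varphi\le e^{a_q}w_{q-1}$. With $j=k-1-p$, the term of index $k$ is then at most

$$
\Lambda(d)\,e^{3\Sigma(p+1,k)-6bj}\,w_pI\le\Lambda(d)\,e^{6b-3bj}\,w_pI .
$$

Summing over $j\ge0$ proves (6).

*Proof of (5).* For $p=0$ we have $\mu(v_0)\nu_0\le e^{2a_0}\mu$, which suffices. For $p\ge1$, decompose according to the last inner step before $p$:

$$
\gamma_p=\sum_{k=0}^{p-1}m_kR_{k+1}\cdots R_{p-1}Q_p,\qquad m_0=\mu,\quad m_k=\gamma_{k-1}K_k\ \ (k\ge1).
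$$

By (10),

$$
\gamma_p(v_p)\le\sum_{k=0}^{p-1}m_k(w_k)\,e^{\Sigma(k+1,p)-6b(p-1-k)} .
$$

We also have $m_k(w_k)\nu_k\le\Lambda(d)e^{d+4a_k}\gamma_k$. For $k\ge1$ this follows from (12), because $w_k\le e^d$ on $C_k(d)$. For $k=0$ it follows from the case $p=0$. Apply $Q_{k,p}$ and (A2) to get

$$
m_k(w_k)\,\nu_p\le\Lambda(d)\,e^{d+4a_k+\Sigma(k+1,p)}\gamma_p .
$$

With $j=p-1-k$ we have $\Sigma(k,p)\le b(j+2)$, and therefore

$$
\gamma_p(v_p)\,\nu_p\le\Lambda(d)e^d\sum_{j\ge0}e^{4b(j+2)-6bj}\,\gamma_p\le B_p\gamma_p .
$$

Divide by $\gamma_p(1)$. $\square$

### Proofs for Section 4.3

The following lemma is the splitting argument of Kleptsyna and Veretennikov (2008), written for the cross-ratio condition.

**Lemma 1.** *Fix $d$ and $p<q\le n$. Suppose that (A3) holds at level $d$ with constants $\Lambda_k\ge1$ in place of $e^{a_k}\Lambda(d)$. Let $\mathbb P,\mathbb P'$ be finite path measures generated after time $p$ by $Q_{p+1},\dots,Q_n$. Let $\Gamma(x,x')$ be integrable, depend only on the coordinates up to time $p$ and from time $q$ on, and change sign when $x_{q:n}$ and $x'_{q:n}$ are exchanged. Then*

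$$
|(\mathbb P\otimes\mathbb P')(\Gamma)|\le(\mathbb P\otimes\mathbb P')\Big(|\Gamma|\prod_{k=p+1}^q\Big(1-\frac{\iota_k}{2\Lambda_k}\Big)\Big),
$$

*where $\iota_k$ is the indicator that step $k$ is inner for both paths.*

*Proof.* Define

$$
J_k((x,x'),dz\,dz')=\frac{K_k(x,dz)K_k(x',dz')+K_k(x',dz)K_k(x,dz')}{2\Lambda_k}.
$$

The inequality in (A3) extends from rectangles to the product $\sigma$-algebra, so

$$
(2\Lambda_k)^{-1}K_k\otimes K_k\le J_k\le Q_k\otimes Q_k .
$$

Write $Q_k\otimes Q_k=J_k+J_k'$, and expand according to the first $k\in(p,q]$ at which $J_k$ is used. The kernel $J_k$ is symmetric in $(z,z')$, and the later steps preserve this symmetry. Each such term therefore integrates $\Gamma$ to zero. The remaining term uses only the kernels $J_k'$, and $0\le J_k'\le(1-\iota_k/(2\Lambda_k))\,Q_k\otimes Q_k$. $\square$

**Proof of Theorem 1.** Put $m=n-p$, $t=2\bar a_p$ and $d=24t/\delta$, so that $\Sigma(p+1,n)\le mt$. Let $\mathbb P$ and $\mathbb P'$ be the path measures generated by $Q_{p+1},\dots,Q_n$ from $\delta_x$ and from $\eta_p$, each divided by $\eta_pQ_{p,n}(1)$. Then

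$$
\bar Q_{p,n}\varphi(x)-h_{p,n}(x)\eta_n(\varphi)=(\mathbb P\otimes\mathbb P')\big(\varphi(x_n)-\varphi(x_n')\big).
$$

The integrand is at most $2v_n(x_n)v_n(x'_n)$ in absolute value. By (7),

$$
\mathbb P(v_n)\le B_p^2B_nv_p(x),\qquad\mathbb P'(v_n)\le B_n .
$$

Let $\mathcal N$ count the outer steps among $p+1,\dots,n-1$. From (5) and (A2),

$$
\eta_pQ_{p,n}(1)\ge B_p^{-1}\eta_p(v_p)e^{-mt}.
$$

Iterating (10) therefore gives

$$
\mathbb P(v_ne^{\delta d\mathcal N/2})\le B_pe^{2mt}v_p(x),\qquad
\mathbb P'(v_ne^{\delta d\mathcal N/2})\le B_pe^{2mt}.
$$

Since $\delta d/8=3t$ and $t\ge1$,

$$
\mathbb P(v_n;\mathcal N\ge m/4)\le B_pe^{-m}v_p(x),\qquad
\mathbb P'(v_n;\mathcal N\ge m/4)\le B_pe^{-m}.
$$

At most $m/4$ steps in $(p,n]$ have $a_k>4t$. If both paths have $\mathcal N<m/4$, then at least $m/4-1$ steps are inner for both paths and have $a_k\le4t$. Lemma 1, with $q=n$ and $\Lambda_k=e^{a_k}\Lambda(d)$, now yields

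$$
\big|\bar Q_{p,n}\varphi(x)-h_{p,n}(x)\eta_n(\varphi)\big|
\le8B_p^3B_n^2\,v_p(x)\exp\Big\{-\frac{m}{8e^{4t}\Lambda(d)}\Big\}.
$$

This has the stated form. $\square$

### Proof for Section 4.4

**Proof of Proposition 5.** For $S'\subset S$, replace $G_p$ by $G_pv_p^{\delta/4}$ at the times $p\in S'$, and call the resulting path law $\mathbb Q_n^{S'}$. The new model satisfies (A1) with $\delta/2$ in place of $\delta$. It satisfies (A2) because its kernels are larger, and (A3) because the extra factors cancel. The costs are unchanged.

Apply (7) to this model with $\varphi=1$, marking its quantities with a prime. Its weight is $w_p'=v_p^{1-\delta/4}$, so for $p<n$,

$$
\mathbb Q_n^{S'}\big(v_p(X_p)^{\delta/4}\big)=\eta_p'\big(h_{p,n}'v_p^{\delta/4}\big)\le(B_p')^2\le\Psi(a_p^*).
$$

Adding the elements of $S$ one at a time expresses the left side of (8) as a product of $|S|$ such expectations. $\square$

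### Proofs for Section 4.5

**Lemma 2.** *Assume (A1)–(A4), and let $\epsilon\in[\delta/8,1]$. Then (A1)–(A3) hold with the same costs for $\epsilon V_p$, $\delta/2$ and $\Lambda(\cdot/\epsilon)$.*

*Proof.* Jensen's inequality gives

$$
Q_p(v_p^\epsilon)\le G_{p-1}^{1-\epsilon}(Q_pv_p)^\epsilon\le e^{a_p}v_{p-1}^{\delta^2/16+\epsilon(1-\delta)},
$$

and $\delta^2/16\le\epsilon\delta/2$. The other conditions are immediate. $\square$

For $S=\{i_1<\dots<i_s\}\subset\{0,\dots,n-1\}$, put $i_{s+1}=n$ and

$$
\Upsilon_S=\mathbb Q_n\Big(\prod_{j=1}^sh_{i_j,i_{j+1}}(X_{i_j})\Big),\qquad\Upsilon_\varnothing=1 .
$$

The identity in the next lemma is that of Cérou, Del Moral and Guyader (2011).

**Lemma 3.** *We have*

$$
\mathbb EW_n^2\le\sum_S\Upsilon_S\prod_{p\in S}N_p^{-1}.
$$

*For multinomial resampling with $N_p=N$,*

$$
\mathbb EW_n^2=\sum_SN^{-|S|}(1-1/N)^{n-|S|}\Upsilon_S .
$$

*Proof.* For $\varphi,\varphi'\ge0$, set $D_p(\varphi,\varphi')=\mathbb E[W_p^2\eta_p^N(\varphi)\eta_p^N(\varphi')]$. By conditional independence, the conditional mean of $\eta_p^N(\varphi)\eta_p^N(\varphi')$ given the past is at most

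$$
\Phi_p(\varphi)\Phi_p(\varphi')+N_p^{-1}\Phi_p(\varphi\varphi')\Phi_p(1).
$$

The variable $W_p$ is determined by the past, and $W_p\Phi_p=W_{p-1}\eta_{p-1}^N\bar Q_{p-1,p}$. Writing $\bar Q=\bar Q_{p-1,p}$, we get

$$
D_p(\varphi,\varphi')\le D_{p-1}(\bar Q\varphi,\bar Q\varphi')+N_p^{-1}D_{p-1}\big(\bar Q(\varphi\varphi'),\bar Q1\big).
$$

At time zero, $D_0(\varphi,\varphi')\le\mu(\varphi)\mu(\varphi')+N_0^{-1}\mu(\varphi\varphi')$.

Iterate from $\mathbb EW_n^2=D_{n-1}(h_{n-1,n},h_{n-1,n})$, and let $S$ record the times at which the second term is chosen. At time $i_j$, the first argument is multiplied by $h_{i_j,i_{j+1}}$ and the second is reset to $1$. Since $\mu(h_{0,i_1})=1$, the resulting term is $\Upsilon_S\prod_{p\in S}N_p^{-1}$.

For multinomial resampling, each step is an equality once its first term is multiplied by $1-1/N$. $\square$

**Proof of Theorem 2.** (a) By Lemma 2 with $\epsilon=\delta/8$, followed by (7),

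$$
h_{p,q}\le\Psi(a_p^*)\,v_p^{\delta/8}\qquad(p<q\le n).
$$

Proposition 5 then gives $\Upsilon_S\le\prod_{p\in S}\Psi(a_p^*)^2$. Sum over $S$ in Lemma 3 and increase the constant in $\Psi$.

(b) By Lemma 2, Theorem 1 applies with $V_p/2$ in place of $V_p$. Square its bound and integrate against $\eta_p$, using $\eta_p(v_p)\le B_p$. The term $p=n$ of (9) is at most $\eta_n(v_n)\le B_n$. $\square$

**Proof of Corollary 1.** The discrete Hardy–Littlewood inequality states that $\sum_p(u_p^*)^2\le16\sum_pu_p^2$ for a nonnegative sequence $u$. If $\chi\ge0$ is nondecreasing and convex, Jensen's inequality gives $\chi(a_p^*)\le(\chi(a))_p^*$. Hence

$$
\sum_p\chi(a_p^*)^2\le16\sum_p\chi(a_p)^2 . \tag{13}
$$

Put $\Psi_p=\Psi(a_p^*)$. Theorem 2(a) gives $\log\mathbb EW_n^2\le N^{-1}\sum_p\Psi_p$.

Now apply Theorem 2(b) at a horizon $q\le n$. The maximal function for that horizon is at most $a^*$, and the average of $a_p,\dots,a_q$ is at most $a_q^*$. Since $e^{-m/x}\le2x^2/(m+1)^2$ for $x\ge1$ and $m\ge0$,

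$$
\sigma_q^2(\varphi_q)\le2\sum_{p\le q}\frac{\Psi_p\Psi_q^3}{(q-p+1)^2}
\le2\sum_{p\le q}\frac{\Psi_p^4+\Psi_q^4}{(q-p+1)^2}.
$$

Thus $\sum_q\sigma_q^2(\varphi_q)\le8\sum_p\Psi_p^4$. Choose a finite, nondecreasing, convex $\chi\ge\Psi^2$. Both bounds follow from (13) with $\widetilde\Psi=128\chi^2$.

If $\Lambda(d)\le e^{Ld}$, then $\Psi(t)\le e^{ct}$ and $\chi$ can be taken exponential. For the last assertion, use $\log(1+x)\le x^\alpha/\alpha$ in Theorem 2(a), and then (13) with $\chi(t)=e^{\alpha ct/2}$. $\square$

### Proofs for Section 3

Constants $c$ again depend on the model. Under (1) there are $\theta\in(0,1)$ and $\delta\in(0,1/2)$ such that $V(x)=\theta|x|^2$ satisfies

$$
f(e^V)\le e^{(1-2\delta)V+c},\qquad\mu(e^V)<\infty . \tag{14}
$$

Indeed, $|F+s\varepsilon|^2\le(1+t)|F|^2+(1+1/t)|s\varepsilon|^2$ for $t>0$. Choose $t$ with $(1+t)\rho^2<1$, and then choose $\theta$ small. The transition density also satisfies

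$$
e^{-c(1+|x|^2+|z|^2)}\le f(x,z)\le c . \tag{15}
$$

**Proof of Proposition 1.** Put $y_{-1}=y_0$, $y_n=y_{n-1}$ and $U_p=U(y_p)$. Take

$$
G_p=\frac{g(\cdot,y_p)}{g_0(y_p)},\qquad V_p(x)=\theta(|x|^2-4U_p)^+,\qquad a_p=c(U_{p-1}+U_p).
$$

Let $\nu_p$ be uniform on the unit ball centred at $\bar x(y_p)$, where $V_p$ vanishes.

We have $V-4U_p\le V_p\le V$, and $c|x|$ is bounded by any positive multiple of $V$ plus a constant. Hence (14) and the upper bound in (2) give (A1) and (A4). The lower bounds in (2) and (15) give (A2), with the Gaussian density of $\mu$ used at time zero. On $C_{p-1}(d)\times C_p(d)$ we have $|x|^2+|z|^2\le c(d+U_{p-1}+U_p)$, so (15) gives (A3) with $\Lambda(d)=e^{cd}$.

Apply Corollary 1, separating $U_{p-1}$ from $U_p$ by convexity of the exponential. $\square$

**Proof of Proposition 2.** Set $y_n=F(y_{n-1})$, so that $\Delta_n=0$. Take

$$
G_p(x)=e^{-|x-y_p|^2/(2\varsigma^2)},\qquad V_p(x)=\theta|x-y_p|^2,\qquad a_p=c(1+|\Delta_p|^2),
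$$

and let $\nu_p$ be uniform on the unit ball centred at $y_p$. Let $L$ be a Lipschitz constant of $F$. For $\theta\le1/4$,

$$
fv_p(x)\le c\,e^{2\theta|F(x)-y_p|^2}\le c\exp\{4\theta L^2|x-y_{p-1}|^2+4\theta|\Delta_p|^2\}.
$$

For small $\theta$ it follows that $Q_pv_p\le e^{a_p}$, so (A1) holds with $\delta=1/2$. Gaussian lower bounds on the balls give (A2), and $G_p\le1$ gives (A4). Finally,

$$
\frac{f(x,z)f(x',z')}{f(x,z')f(x',z)}=e^{(F(x)-F(x'))\cdot(z-z')}\le e^{4Ld/\theta}
$$

on the level sets, which gives (A3). Corollary 1 yields the upper bounds.

For the lower bound, keep only the sets with $|S|\le1$ in the identity of Lemma 3. For $N\ge n$ this gives

$$
\operatorname{Var}W_n\ge\frac1N\Big(e^{-1}\sum_{p<n}\eta_p(h_{p,n}^2)-n\Big). \tag{16}
$$

Write $\eta_p=\mathcal N(m_p,P_p)$, where $1\le P_p\le1+\rho^2$. Write the mean of the Gaussian law $h_{p,n}\eta_p$ as $m_p+P_pt_p$. By Jensen's inequality and the formula for Gaussian relative entropy,

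$$
\eta_p(h_{p,n}^2)\ge\exp\eta_p(h_{p,n}\log h_{p,n})\ge e^{t_p^2/2}.
$$

Let $I_p=y_p-m_p$ and $t_n=0$. The Kalman smoothing and filtering recursions give

$$
I_p=(P_p+1)t_p-\rho t_{p+1},\qquad \Delta_0=I_0,\qquad\Delta_p=I_p-\frac{\rho I_{p-1}}{P_{p-1}+1}\quad(p\ge1).
$$

So $|\Delta_p|\le c\max\{|t_q|:|q-p|\le1,\ 0\le q<n\}$. It follows that

$$
\sum_{p<n}e^{\Delta_p^2/c}\le3\sum_{p<n}\eta_p(h_{p,n}^2).
$$

Substitute this in (16). $\square$

**Proof of Proposition 3.** Put $\Pi_n=\sum_Sn^{-|S|}\Upsilon_S$. By Lemma 3, $\operatorname{Var}W_n\le\Pi_nn/N$ for $N\ge n$. It remains to prove that $\Pi_n$ is tight. Note that $\mathbb Q_n$ is now the conditional law of the signal given $Y_{0:n-1}$.

*Step 1: fractional moments.* By (14) and Jensen's inequality, $f^j(e^V)\le e^{(1-\delta)V+c}$ for all $j\ge1$. Successive conditioning gives

$$
\mathsf E\prod_{p\in S}e^{\delta V(X_p)}\le c^{|S|}. \tag{17}
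$$

There is a function $\kappa(x)=e^{c(1+|x|)}$ such that $g(x,y)\le\kappa(x)r(y)$ and $f(x,\cdot)\le\kappa(x)\pi$, where $\pi(dz)\propto e^{-|z|}dz$ is a probability measure. Hence

$$
h_{p,q}\le\kappa^2L_{p,q},\qquad L_{p,q}=r(Y_p)\,\pi Q_{p+1,q}(1)\,Z_p/Z_q .
$$

The variable $L_{p,q}$ is the ratio of a probability density for $Y_{p:q-1}$ to the true conditional density given $Y_{0:p-1}$. These densities are consistent in $q$. Thus, for $S=\{i_1<\dots<i_s\}$,

$$
L_{i_1,i_2}\cdots L_{i_{s-1},i_s}L_{i_s,q},\qquad i_s<q\le n,
$$

is a nonnegative martingale in $q$ with mean one. Its maximum $L_S$ satisfies $\mathsf P(L_S>t)\le1/t$.

Put $\kappa_S=\prod_{p\in S}\kappa(X_p)$ and $\Xi_S=L_S\,\mathbb Q_n(\kappa_S^4)^{1/2}$, with $\Xi_\varnothing=1$. Hölder's inequality, Jensen's inequality and (17) give

$$
\mathsf E\,\Xi_S^{3/4}\le(\mathsf EL_S^{9/10})^{5/6}(\mathsf E\kappa_S^9)^{1/6}\le c^{|S|}. \tag{18}
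$$

*Step 2: conditional mixing.* Put $\ell=\lceil n^{1/3}\rceil$. For $p+\ell\le n$, let $\beta_p$ be the total variation distance between the law of $(X_{0:p},X_{p+\ell:n})$ under $\mathbb Q_n$ and the product of its two marginals.

Apply Lemma 1 with $\mathbb P=\mathbb P'=\mathbb Q_n$ and the level sets $\{V\le d\}$. By (15), the constants $\Lambda_k$ depend only on $d$ and the model. After averaging over the data, each of the two paths has the law of the signal.

By (17), we can fix $d$ so that a path has $V>d$ at $\ell/8$ or more of the times $p,\dots,p+\ell$ with probability at most $e^{-\ell}$. If neither path does, at least $\ell/2$ steps are inner for both. Thus $\bar\beta=\sum_p\beta_p$ satisfies

$$
\mathsf E\bar\beta\le3n\,e^{-\ell/c}. \tag{19}
$$

*Step 3: factorization.* Call a nonempty set a *cluster* if its successive gaps are at most $\ell$. Split $S$ into its maximal clusters $T$. The integrand defining $\Upsilon_S$ then factors as $H=\prod_TH_T$, where $H_T$ depends only on $(X_p)_{p\in T}$.

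Under $\mathbb Q_n$, the joint law of these vectors is within $\bar\beta$ of the product of their laws. The positive part of the difference is dominated by the joint law and has mass at most $\bar\beta$. The Cauchy–Schwarz inequality and Step 1 therefore give

$$
\Upsilon_S\le\prod_T\mathbb Q_n(H_T)+\bar\beta^{1/2}\,\Xi_S .
$$

We always have $\mathbb Q_n(H_T)\le\Xi_T$. For $T=\{p\}$ we use instead

$$
\mathbb Q_n(H_T)\le\omega_p:=\eta_p\Big(h_{p,n}\max_{p<q\le n}h_{p,q}\Big).
$$

Summing over $S$, we obtain

$$
\Pi_n\le\exp\Big\{\frac1n\sum_{p<n}\omega_p+\sum_{\text{clusters }T,\ |T|\ge2}n^{-|T|}\Xi_T\Big\}
+\bar\beta^{1/2}\sum_Sn^{-|S|}\Xi_S . \tag{20}
$$

Given $x$ and $Y_{0:p-1}$, the sequence $h_{p,q}(x)$ is a martingale in $q$. Doob's inequality gives $\mathsf E\omega_p\le2\,\mathsf E\eta_p(h_{p,n}^2)$, so the first sum in (20) is tight by (4).

By (18) and subadditivity of $x\mapsto x^{3/4}$, the second sum has a moment of order $3/4$ bounded by

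$$
n\sum_{s=2}^n\ell^{s-1}(cn^{-3/4})^s=O(n^{-1/6}).
$$

The same moment of the third sum is at most $(1+cn^{-3/4})^n\le e^{cn^{1/4}}$. Together with (19), this shows that the last term of (20) tends to zero in probability. Hence $\Pi_n$ is tight.

*Step 4: the two examples.* In the volatility model, replace $Y_p$ by $\log(Y_p^2/\beta^2)$. This multiplies each potential by a constant and leaves $W_n$ unchanged. Both models then have additive noise with a log-concave density $k$, which is either Gaussian or proportional to $\exp(t/2-e^t/2)$. Since $e^{1/2}<2$, in both cases

$$
k(t)^2\le c\,e^{-|t|/2}k(t+u)\qquad(|u|\le1/2). \tag{21}
$$

The same inequality holds for the Gaussian density $k_0$ of the signal noise. Taking $u=0$ gives the required upper bound on $g$, so only (4) remains to be checked.

Let $F(x)=\rho x$ and $K_{y,z}(x)=k(y-x)k_0(z-\rho x)$. The observations from time $p$ on depend on $X_p$ only through $(Y_p,X_{p+1})$. The data-processing inequality for the $\chi^2$ divergence gives

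$$
\mathsf E\eta_p(h_{p,n}^2)\le\mathsf E\iint\frac{\eta_p(K_{y,z}^2)}{\eta_p(K_{y,z})}\,dy\,dz . \tag{22}
$$

Call a density $b$-strongly log-concave if its product with $e^{x^2/(2b)}$ is log-concave. Multiplication by a log-concave likelihood preserves this property. The signal transition changes $b$ to $\rho^2b+s^2$, where $s^2$ is the variance of the signal noise (Saumard and Wellner, 2014). Since $|\rho|<1$, all the $\eta_p$ are $b$-strongly log-concave for one deterministic $b$.

The integral in (22) is unchanged by translating $\eta_p$, so assume that its density, also written $\eta_p$, has its mode at zero. Let $\tau(x)=x$ for $|x|\le1/2$, and $\tau(x)=x-\operatorname{sign}(x)/2$ otherwise. Strong log-concavity gives $\eta_p(x)\le c\,e^{-|x|/c}\eta_p(\tau(x))$. Combining this with (21),

$$
\eta_p(x)K_{y,z}(x)^2\le c\,e^{-(|y|+|z|)/c}\,\eta_p(\tau(x))K_{y,z}(\tau(x)).
$$

The map $\tau$ is piecewise a translation and is at most two-to-one. Integrating in $x$ shows that the ratio in (22) is at most $c\,e^{-(|y|+|z|)/c}$, which proves (4). $\square$
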